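\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A Nyquist criterion for quantitative MRI]{Global Stability in Quantitative Magnetic Resonance Imaging: A Sharp Nyquist Criterion for Sub-sampled Data}
\author{Claude}
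\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Quantitative magnetic resonance imaging (qMRI) aims at maps of tissue parameters, given a finite sequence of incomplete $k$-space frames. Dong, Hinterm\"uller and Papafitsoros proved that the relaxation times depend Lipschitz continuously on the magnetization, provided that all its components are known at all points and times, the proton density is known, and a non-degeneracy condition holds. We prove global Lipschitz stability with respect to the sub-sampled data themselves. For an inversion recovery balanced sequence with constant flip angle, the density, both relaxation times, the flip angle and the off-resonance are recovered together, with constants independent of the resolution. The masks are deterministic and of arbitrary shape. It suffices that each frequency is visited with logarithmic density larger than $\bar\beta/\pi$, where $\bar\beta$ is a temporal bandwidth of the Bloch dynamics. This threshold cannot be lowered in general. For periodic Cartesian sub-sampling at rate $1/s$, on resonance and with known flip angle, we characterize stability completely. Whenever it holds, $5s-1$ frames suffice. At least $3s$ frames are necessary, and this bound is attained for short repetition times. We also obtain a reconstruction scheme which converges from every initial guess.
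\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context}
In qMRI one wants to know, at every point $r$ of a slice $\Omega$, the proton density $\rho$ and the relaxation times $\theta=(T_1,T_2)$. These act on the measured signal through the Bloch equations
\begin{equation}\label{eq:bloch}
\partial_t m=m\times\gamma B-\Theta\bullet(m-m_e),\qquad m(0)=m_0,
\end{equation}
where $B$ is the magnetic field, $\Theta=(1/T_2,1/T_2,1/T_1)^\top$, $m_e=(0,0,1)^\top$, and $\bullet$ is the componentwise product. In Magnetic Resonance Fingerprinting (MRF) \cite{Ma}, a train of $L$ pulses is applied, and a small part of the Fourier transform of the transverse magnetization is read after each pulse. Dong, Hinterm\"uller and Papafitsoros \cite{DHP} describe the whole acquisition by the qMRI-operator
\begin{equation}\label{eq:Qintro}
Q(\rho,\theta)=\big\{P^{(\ell)}\F(\rho\,T_{x,y}M_\ell(\theta))\big\}_{\ell=1}^L .
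\end{equation}
Here $M_\ell$ is the magnetization at the $\ell$-th read-out, $T_{x,y}M=M_x+\ii M_y$, $\F$ is the Fourier transform, and $P^{(\ell)}$ is the restriction to a mask $K_\ell$.

Their main stability result \cite[Theorem 3.7]{DHP} concerns \eqref{eq:bloch} with time-independent $B$. If the components of $\int_0^\tau(m-m_e)\,dt$ stay away from zero for two solutions $m$ and $\tilde m$, then
\begin{equation}\label{eq:old}
\|\theta-\tilde\theta\|_{[L^1(\Omega)]^2}\le C\norm{m-\tilde m}_{W^{1,1}(0,\tau;[L^2(\Omega)]^3)}.
\end{equation}
The right-hand side is not measured. It contains the longitudinal component, a time derivative and all spatial frequencies, and the density has been divided out. Thus \eqref{eq:old} leaves open whether $Q$ is injective, even for the experiments carried out in \cite{DHP}.

Two other works are close to this question. Davies, Puy, Vandergheynst and Wiaux \cite{Davies} show that \emph{randomly} shifted Cartesian masks have a restricted isometry property with high probability. They assume that differences of fingerprints are sufficiently flat in time, and that the parameters are embedded by their fingerprints. Kaltenbacher \cite[Theorem 3.1]{Kal} proves uniqueness and stability for the density, the relaxation times and the field inhomogeneity \emph{locally}, by perturbing explicit reconstruction formulas. Her work also covers diffusion and pulses of finite length, which we do not treat. For a single, fully observed voxel, the parameters can be extracted from the transient response by the approximate formulas of Schmitt et al.\ \cite{Schmitt} or by the algebraic approach of Kotek et al.\ \cite{Kotek}. The sub-sampling errors of MRF reconstructions are analysed by Stolk and Sbrizzi \cite{Stolk}. We are not aware of an earlier global stability estimate for \eqref{eq:Qintro} with deterministic sub-sampling.

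\subsection{Our contribution}
We consider the inversion recovery balanced steady-state free precession (IR-bSSFP) sequence with flip angle and repetition time constant in time, as in the experiments of \cite{DHP}. The flip angle $\alpha$ and the off-resonance angle $\phi$ may be further unknown maps, so that $\theta=(T_1,T_2,\alpha,\phi)$. Our main result, Theorem \ref{thm:main}, gives
\begin{equation}\label{eq:new}
\norm{\rho-\tilde\rho}_{L^2}+\|\rho\,(\theta-\tilde\theta)\|_{L^2}\le C\,\|Q(\rho,\theta)-Q(\tilde\rho,\tilde\theta)\|
\end{equation}
for all complex densities in $L^2(\Omega)$ and all measurable $\theta,\tilde\theta$ with values in a compact feasible set. There is no smallness, smoothness or non-degeneracy hypothesis on the maps. The condition on the masks is that
\begin{equation}\label{eq:nyq}
\sum_{\ell\le L:\;k\in K_\ell}\frac1\ell\ \ge\ \frac{\bar\beta}{\pi}\log L+C_0\qquad\text{for almost every frequency }k,
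\end{equation}
where $\bar\beta$ is the largest argument of an eigenvalue of the one-step Bloch matrix. On resonance and for flip angles up to $\pi/2$, $\bar\beta$ is at most the largest flip angle. In particular, if $k$-space is swept once every $s$ frames, in any order, then stability holds for large $L$ whenever $s\bar\beta<\pi$.

Three further results complement \eqref{eq:new}.
\begin{itemize}
\item The criterion is sharp: stability can fail for every $L$ when $s\bar\beta=\pi$. For the model and the Cartesian pattern of \cite{DHP} we find a necessary and sufficient condition, and the minimal number of frames lies between $3s$ and $5s-1$ (Theorem \ref{thm:cart}). The value $3s$ is attained (Proposition \ref{prop:3s}).
\item Under the hypotheses of \eqref{eq:old}, its left-hand side can be replaced by the $L^2$ norm, and its right-hand side by finitely many sub-sampled frames (Corollary \ref{cor:cont}).
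\item For noisy data, which need not lie in the range of $Q$, a preconditioned matching iteration reaches the noise level at a linear rate from any initial guess (Corollary \ref{cor:alg}).
\end{itemize}

The main tool is a sampling inequality for image sequences which are exponential polynomials in time, with unknown exponents that vary arbitrarily in space (Theorem \ref{thm:sampling}). Several ideas in the proofs come from elsewhere. Trading temporal bandwidth for $k$-space coverage underlies UNFOLD \cite{Madore}, and missing MRF data are filled in along the time axis in \cite{Doneva}. Our interpolation kernel is modelled on Carleman's formula and on uniqueness theorems of Carlson type; see \cite{Boas}. The arguments with rational functions are versions of Prony's method, which is applied to sub-sampled evolutions in \cite{AK}. The iteration follows the iterated projection schemes of \cite{Blu,Davies}.

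\subsection{Structure of the paper}
Section \ref{sec:back} fixes the model. Section \ref{sec:samp} contains the sampling inequality and its application to \eqref{eq:bloch}. The main theorem and the reconstruction scheme are in Section \ref{sec:main}. Section \ref{sec:cart} treats periodic sub-sampling and sharpness.

\section{Background on the Bloch dynamics and sub-sampling}\label{sec:back}

\subsection{Discrete dynamics}
Fix the repetition time $TR>0$. For
\[
\theta=(T_1,T_2,\alpha,\phi)\in V:=(0,\infty)^2\times(0,\pi)\times(-\pi,\pi)
\]
we write $a=e^{-TR/T_1}$, $b=e^{-TR/T_2}$, $c=\cos\alpha$ and
\[
A(\theta)=\begin{pmatrix}b&0&0\\0&b&0\\0&0&a\end{pmatrix}
\begin{pmatrix}\cos\phi&\sin\phi&0\\-\sin\phi&\cos\phi&0\\0&0&1\end{pmatrix}
\begin{pmatrix}1&0&0\\0&\cos\alpha&\sin\alpha\\0&-\sin\alpha&\cos\alpha\end{pmatrix}.
\]
An instantaneous pulse followed by free evolution under \eqref{eq:bloch} leads to
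\begin{equation}\label{eq:rec}
M_\ell=A(\theta)M_{\ell-1}+(1-a)m_e,\qquad M_0=-m_e,\qquad f_\ell(\theta):=T_{x,y}M_\ell ;
\end{equation}
compare the appendix of \cite{DHP}. The feasible set $C_{ad}$ is a compact subset of $V$. We speak of the \emph{basic model} if $\phi=0$ and $\alpha\in(0,\pi/2]$ is a known constant, and we then regard $C_{ad}$ as a set of pairs $(T_1,T_2)$. This is the model simulated in \cite[Section 5]{DHP}.

Every eigenvalue $\lambda$ of $A(\theta)$ satisfies $\min\{a,b\}\le|\lambda|\le\max\{a,b\}<1$. Let $\beta(\theta)\in[0,\pi]$ be the largest value of $|\arg\lambda|$. It is continuous in $\theta$. We put
\[
\bar\beta:=\max_{\theta\in C_{ad}}\beta(\theta),\qquad \bar\kappa:=\max_{\theta\in C_{ad}}\frac{TR}{\min\{T_1,T_2\}} .
\]

\begin{lemma}\label{lem:gen}
We have $f_1=-\ii be^{-\ii\phi}\sin\alpha\neq0$ and, for $|w|<1$,
\begin{equation}\label{eq:gen}
\sum_{\ell\ge1}f_\ell w^{\ell-1}=f_1\,\frac{(1-(2-a)w)(1-be^{\ii\phi}w)}{(1-w)\,q_\theta(w)},
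\end{equation}
where $q_\theta(w)=\det(\mathrm{Id}-wA(\theta))$ is given by
\begin{equation}\label{eq:q}
q_\theta(w)=1-\big(b\cos\phi+c(a+b\cos\phi)\big)w+b\big(a\cos\phi+c(b+a\cos\phi)\big)w^2-ab^2w^3 .
\end{equation}
\end{lemma}

\begin{proof}
The coefficients of $\det(\mathrm{Id}-wA)$ are $1$, $-\operatorname{tr}A$, $\det A\,\operatorname{tr}A^{-1}$ and $-\det A$, which gives \eqref{eq:q}. Let $(x,y,z)^\top=\sum_{\ell\ge0}M_\ell w^\ell$ and $v=cy+z\sin\alpha$. Then \eqref{eq:rec} reads
\begin{gather*}
x=bw(x\cos\phi+v\sin\phi),\qquad y=bw(-x\sin\phi+v\cos\phi),\\
z=aw(-y\sin\alpha+cz)-\frac{1-(2-a)w}{1-w}.
\end{gather*}
With $H=v/(1-bw\cos\phi)$, the first two equations give $x=bwH\sin\phi$ and $y=bw(\cos\phi-bw)H$. Hence $x+\ii y=\ii be^{-\ii\phi}w(1-be^{\ii\phi}w)H$. The third equation, multiplied by $\sin\alpha$, becomes
\[
(1-acw)v+(aw-c)y=-\sin\alpha\,\frac{1-(2-a)w}{1-w}.
\]
Its left-hand side equals $q_\theta H$, and \eqref{eq:gen} follows.
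\end{proof}

In the basic model the factor $1-bw$ cancels, and
\begin{equation}\label{eq:gen0}
\sum_{\ell\ge1}f_\ell w^{\ell-1}=f_1\,\frac{1-(2-a)w}{(1-w)\,q^0_\theta(w)},\qquad q_\theta^0(w)=1-c(a+b)w+abw^2 .
\end{equation}
The reciprocal roots of $q^0_\theta$ are either both positive or equal to $\sqrt{ab}\,e^{\pm\ii\beta(\theta)}$. Therefore
\begin{equation}\label{eq:beta}
\cos\beta(\theta)=\min\Big\{1,\ \cos\alpha\,\cosh\Big(\frac{TR}{2T_2}-\frac{TR}{2T_1}\Big)\Big\},\qquad\text{so that }\beta(\theta)\le\alpha .
\end{equation}

\begin{remark}
In general $A=EU$, where $E$ is positive diagonal and $U$ is a rotation by the angle $\Phi$ with $\cos\frac\Phi2=\cos\frac\alpha2\cos\frac\phi2$. If $\Phi<\pi/2$, then $\beta(\theta)\le\Phi$. Indeed, $Av=\lambda v$ with $|v|=1$ gives $\lambda=\langle Uv,v\rangle/\langle E^{-1}v,v\rangle$, and the numerator lies in the convex hull of $1$ and $e^{\pm\ii\Phi}$.
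\end{remark}

\subsection{Sub-sampling and the qMRI-operator}
Let $\Omega$ be a finite measure space and $K$ a $\sigma$-finite one.

\begin{assumption}\label{ass:F}
The linear operator $\F:L^2(\Omega)\to L^2(K)$ satisfies $\norm{v}\le\norm{\F v}\le c_\F\norm{v}$ for all $v$.
\end{assumption}

This assumption is in force throughout. It holds with $c_\F=1$ for the unitary discrete Fourier transform on any pixel grid, and for the Fourier transform on a bounded domain with $K=\R^2$. After scaling, it also covers coil arrays with known sensitivities whose sum of squares is bounded above and below.

The masks $K_1,\dots,K_L$ are measurable subsets of $K$, and $P^{(\ell)}$ is multiplication by the indicator function of $K_\ell$. A pair $\x=(\rho,\theta)$ is \emph{admissible} if $\rho\in L^2(\Omega;\C)$ and $\theta:\Omega\to C_{ad}$ is measurable. We set $Q(\x)=\{P^{(\ell)}\F(\rho f_\ell(\theta))\}_{\ell=1}^L\in[L^2(K)]^L$ and measure errors by
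\[
d(\x,\tilde\x)^2:=\int_\Omega|\rho-\tilde\rho|^2+\max\{|\rho|,|\tilde\rho|\}^2\,|\theta-\tilde\theta|^2\,dr .
\]
A weight is unavoidable, since $\theta$ is invisible where $\rho=0$. Our aim is the estimate
\begin{equation}\label{eq:stab}
d(\x,\tilde\x)\le C\norm{Q(\x)-Q(\tilde\x)}\qquad\text{for all admissible }\x,\tilde\x .
\end{equation}
Taking $\tilde\rho=0$ and $\theta$ constant shows that \eqref{eq:stab} forces $\F$ to be bounded below. So the lower bound in Assumption \ref{ass:F} is necessary, up to normalization.

\section{A sampling inequality and stability of the Bloch mapping}\label{sec:samp}

\subsection{Exponential polynomials with spatially varying exponents}
For $N\in\N$ and $\kappa,\beta\ge0$, let $\mathcal E(N,\kappa,\beta)$ be the set of entire functions $g$ such that
\[
\prod_{j=1}^N\Big(\frac{d}{dz}-\mu_j\Big)g=0\quad\text{for some }\mu_j\in\C\text{ with }-\kappa\le\re\mu_j\le0,\ \ |\im\mu_j|\le\beta .
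\]
Put $I=[\frac14,\frac12]$ and $\cH=L^2(\Omega\times I)$. Let $\mathcal X(N,\kappa,\beta)$ consist of the measurable functions $X:\Omega\times\C\to\C$ with $\norm{X}_\cH<\infty$ and $X(r,\cdot)\in\mathcal E(N,\kappa,\beta)$ for almost every $r$. The exponents $\mu_j$ may depend on $r$ in any way.

\begin{lemma}\label{lem:growth}
Let $\kappa,\beta\le\Lambda$. There is $C_1=C_1(N,\Lambda)$ such that every $g\in\mathcal E(N,\kappa,\beta)$ satisfies
\[
|g(z)|\le C_1|1+z|^{N-1}e^{\beta|\im z|}\norm{g}_{L^2(I)}\qquad\text{for }\re z\ge0 .
\]
\end{lemma}

\begin{proof}
Let $g_0=g$ and $g_j=g_{j-1}'-\mu_jg_{j-1}$, so that $g_N=0$ and
\[
g_{j-1}(z)=e^{\mu_jz}g_{j-1}(0)+z\int_0^1e^{\mu_j(1-t)z}g_j(tz)\,dt .
\]
For $\re z\ge0$ we have $|e^{\mu_jz}|\le e^{\beta|\im z|}$. Downward induction on $j$ yields
\[
|g(z)|\le e^{\beta|\im z|}\sum_{j=0}^{N-1}|g_j(0)|\frac{|z|^j}{j!}\le |1+z|^{N-1}e^{\beta|\im z|}\sum_{j=0}^{N-1}|g_j(0)| .
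\]
The norm $\norm{g}_{L^2(I)}$ is a continuous function of the $\mu_j$ and the $g_j(0)$. It is positive on the compact set where $|\re\mu_j|,|\im\mu_j|\le\Lambda$ and $\sum_j|g_j(0)|=1$, since a non-zero entire function cannot vanish on $I$. By homogeneity, $\sum_j|g_j(0)|\le C_1\norm{g}_{L^2(I)}$.
\end{proof}

Given sampling times $u_1,\dots,u_L$, we write $SX=\{P^{(\ell)}\F X(\cdot,u_\ell)\}_{\ell=1}^L$. Although $\mathcal X(N,\kappa,\beta)$ is in general not a linear space, a single linear operator inverts $S$ approximately on all of it.

\begin{theorem}\label{thm:sampling}
There is $\Delta=\Delta(N,\Lambda,c_\F)\ge0$ with the following property. Let $\kappa,\beta\le\Lambda$ and $1\le u_1<\dots<u_L<R$, and suppose that
\begin{equation}\label{eq:carleman}
\sum_{\ell:\;k\in K_\ell}\Big(\frac1{u_\ell}-\frac{u_\ell}{R^2}\Big)\ge\frac\beta\pi\log R+\Delta\qquad\text{for almost every }k\in K .
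\end{equation}
Then there is a bounded linear operator $W:[L^2(K)]^L\to\cH$ such that all $X\in\mathcal X(N,\kappa,\beta)$ satisfy
\begin{equation}\label{eq:W}
\norm{X-WSX}_\cH\le\tfrac14\norm{X}_\cH,\qquad\text{and hence}\qquad\norm{X}_\cH\le\tfrac43\norm{W}\norm{SX}.
\end{equation}
The norm of $W$ is bounded in terms of $N$, $\Lambda$, $R$ and $u_1,\dots,u_L$ only.
\end{theorem}

\begin{proof}
\emph{Step 1: A kernel.} On the half-disc $\mathbb D=\{|z|<R,\ \re z>0\}$ define, with the principal logarithm,
\[
G_0(z)=(1+z)^N\exp\Big(\frac{2\beta}{\pi}\,z\log\frac{eR}{z}\Big),\qquad
G_\ell(z)=\frac{z-u_\ell}{z+u_\ell}\cdot\frac{R^2+u_\ell z}{R^2-u_\ell z}\quad(1\le\ell\le L),
\]
and
\[
G(k,z)=G_0(z)\prod_{\ell:\;k\in K_\ell}G_\ell(z).
\]
These functions are holomorphic in $\mathbb D$ and continuous on its closure. The only zeros of $G(k,\cdot)$ in the closure are simple zeros at those $u_\ell$ for which $k\in K_\ell$.

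For $\ell\ge1$ we have $|G_\ell|=1$ on $\partial\mathbb D$. This is clear on the imaginary axis, and on the arc it follows from $|R^2\pm u_\ell z|=R|z\pm u_\ell|$. For $z=te^{\ii\vartheta}$ with $0<t\le R$ and $|\vartheta|\le\pi/2$,
\[
\re\Big(z\log\frac{eR}{z}\Big)\ge t(\cos\vartheta+\vartheta\sin\vartheta)\ge\frac\pi2|\im z| ,
\]
because $\cos\vartheta\ge(\frac\pi2-|\vartheta|)|\sin\vartheta|$. Consequently
\begin{equation}\label{eq:Glow}
|G(k,z)|\ge|1+z|^Ne^{\beta|\im z|}\qquad\text{for all }k\in K,\ z\in\partial\mathbb D .
\end{equation}
For $u\in I$ and $\ell\ge1$, since $\operatorname{artanh}'\ge1$,
\[
\log|G_\ell(u)|=-2\operatorname{artanh}\frac{u}{u_\ell}+2\operatorname{artanh}\frac{uu_\ell}{R^2}\le-2u\Big(\frac1{u_\ell}-\frac{u_\ell}{R^2}\Big).
\]
Moreover $u\log(e/u)\le1$, so $\log G_0(u)\le N\log2+\Lambda+2u\frac\beta\pi\log R$. With \eqref{eq:carleman} and $2u\ge\frac12$ we obtain
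\begin{equation}\label{eq:Gup}
|G(k,u)|\le2^Ne^{\Lambda-\Delta/2}\qquad\text{for almost every }k\text{ and all }u\in I .
\end{equation}

\emph{Step 2: An interpolation formula.} Let $h(z)=\F X(\cdot,z)$. By Lemma \ref{lem:growth},
\begin{equation}\label{eq:h}
\norm{h(z)}_{L^2(K)}\le c_\F C_1|1+z|^{N-1}e^{\beta|\im z|}\norm{X}_\cH\qquad\text{for }\re z\ge0 .
\end{equation}
The same lemma gives a majorant of $X(\cdot,z)$ in $L^2(\Omega)$, locally uniformly in $z$. Hence $h$ is continuous with values in $L^2(K)$ for $\re z\ge0$, and it is holomorphic for $\re z>0$ by the theorems of Fubini and Morera. Put
\[
W_\ell(k,u)=\frac{G(k,u)}{(u-u_\ell)\,\partial_zG(k,u_\ell)}\quad\text{if }k\in K_\ell,\qquad W_\ell(k,u)=0\quad\text{otherwise}.
\]
The masks divide $K$ into at most $2^L$ measurable pieces, on each of which $G(k,\cdot)$ does not depend on $k$. Applying the residue theorem on each piece gives, for $u\in I$, the following identity in $L^2(K)$:
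\begin{equation}\label{eq:res}
h(u)-\sum_{\ell=1}^LW_\ell(\cdot,u)P^{(\ell)}h(u_\ell)=\frac1{2\pi\ii}\int_{\partial\mathbb D}\frac{G(\cdot,u)}{G(\cdot,z)}\,\frac{h(z)}{z-u}\,dz .
\end{equation}

\emph{Step 3: The estimate.} The bounds \eqref{eq:Glow} and \eqref{eq:Gup} are uniform in $k$, so we can estimate \eqref{eq:res} on all of $K$ at once. In particular, the number of pieces does not enter. By \eqref{eq:h}, the norm of the right-hand side is at most
\[
2^Ne^{\Lambda-\Delta/2}\,c_\F C_1\norm{X}_\cH\cdot\frac1{2\pi}\int_{\partial\mathbb D}\frac{|dz|}{|1+z|\,|z-u|}.
\]
On the imaginary axis $|z-u|\ge|1+z|/4$, so this part of the integral is at most $4\pi$. On the arc $|1+z|\ge R$ and $|z-u|\ge R/2$, so that part is at most $2\pi$. We now fix $\Delta\ge0$ with $3\cdot2^Ne^{\Lambda-\Delta/2}c_\F C_1\le\frac14$.

By Assumption \ref{ass:F}, $\F$ has a left inverse $\F^\dagger$ of norm at most one. Define
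\[
(WD)(\cdot,u)=\F^\dagger\sum_{\ell=1}^LW_\ell(\cdot,u)D^{(\ell)} .
\]
Applying $\F^\dagger$ to \eqref{eq:res}, squaring the norm and integrating over $I$ proves \eqref{eq:W}. Finally, $W_\ell(k,u)$ is continuous in $(u,\beta)\in I\times[0,\Lambda]$ and depends on $k$ only through a subset of $\{1,\dots,L\}$. This gives the bound on $\norm W$.
\end{proof}

\subsection{Inverting the Bloch mapping from sub-sampled frames}
We first apply Theorem \ref{thm:sampling} in the setting of \eqref{eq:old}.

\begin{corollary}\label{cor:cont}
Let $B\in[L^\infty(\Omega)]^3$ be independent of time and $m_0\in[L^2(\Omega)]^3$. Let $m,\tilde m$ solve \eqref{eq:bloch} for measurable $\theta,\tilde\theta:\Omega\to[T_{\min},T_{\max}]^2\subset(0,\infty)^2$. Suppose that each component of $\omega=\int_0^\tau(m-m_e)\,dt$ has modulus at least $c_\tau>0$ almost everywhere. There is $n_1$, depending only on $\tau$, $\norm{\gamma B}_\infty$, $T_{\min}$ and $c_\F$, such that the following holds. If $0\le t_1<\dots<t_L\le\tau$ and almost every $k$ belongs to at least $n_1$ masks, then
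\[
\|\theta-\tilde\theta\|^2_{[L^2(\Omega)]^2}\le C\sum_{\ell=1}^L\big\|P^{(\ell)}\F\big(m(t_\ell)-\tilde m(t_\ell)\big)\big\|^2_{[L^2(K)]^3}.
\]
The constant $C$ depends only on the same quantities, $T_{\max}$, $c_\tau$ and the times $t_\ell$.
\end{corollary}

\begin{proof}
At each $r$, \eqref{eq:bloch} is an affine system with constant coefficients, whose matrix is a skew-symmetric matrix minus $\operatorname{diag}\Theta$. Its eigenvalues have real parts in $[-1/T_{\min},0]$ and imaginary parts of modulus at most $\norm{\gamma B}_\infty$. Let $v=m-\tilde m$, extended to complex times. By the Cayley--Hamilton theorem, the components of $X(r,z)=v(\tau(z-1),r)$ belong to $\mathcal X(7,\tau/T_{\min},\tau\norm{\gamma B}_\infty)$. The seven exponents are $0$ and three for each solution.

Take $u_\ell=1+t_\ell/\tau\in[1,2]$ and $R=4$. Every term in \eqref{eq:carleman} is then at least $3/8$, so \eqref{eq:carleman} holds if $n_1$ is large enough. By \eqref{eq:W} and Lemma \ref{lem:growth}, the $L^2(\Omega)$ norm of $\max_{0\le t\le\tau}|v(t,\cdot)|$ is bounded by a multiple of the norm of the data. As in \cite{DHP}, we integrate the equations in time and subtract:
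\[
(\Theta-\tilde\Theta)\bullet\omega=-v(\tau)+\int_0^\tau\big(v\times\gamma B-\tilde\Theta\bullet v\big)\,dt .
\]
Thus $|\theta-\tilde\theta|\le T_{\max}^2|\Theta-\tilde\Theta|\le C\max_t|v(t,\cdot)|$ almost everywhere, and the claim follows.
\end{proof}

Point evaluation in time is continuous on $W^{1,1}(0,\tau;[L^2(\Omega)]^3)$, so the corollary contains \eqref{eq:old}. (An upper bound on the relaxation times is also used in the proof of \eqref{eq:old}.) It still needs the longitudinal component, a known density and the condition on $\omega$. For the pulse sequence \eqref{eq:rec} we now remove all three.

\section{Stability analysis of the qMRI-operator}\label{sec:main}

\subsection{A single voxel}

\begin{lemma}\label{lem:voxel}
There is $C=C(TR,C_{ad})$ such that, for all $\rho,\tilde\rho\in\C$ and $\theta,\tilde\theta\in C_{ad}$,
\[
|\rho-\tilde\rho|+\max\{|\rho|,|\tilde\rho|\}\,|\theta-\tilde\theta|\le C\max_{1\le\ell\le6}|\rho f_\ell(\theta)-\tilde\rho f_\ell(\tilde\theta)| .
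\]
\end{lemma}

\begin{proof}
We show that the smooth map $g=(f_\ell/f_1)_{\ell=1}^6:V\to\C^6$ is an injective immersion. We may use $(a,b,c,\phi)$ as coordinates. Put
\[
p_\theta(w)=(1-(2-a)w)(1-be^{\ii\phi}w),\qquad F_\theta(w)=\frac{1-be^{\ii\phi}w}{q_\theta(w)} .
\]
By \eqref{eq:gen}, the first six Taylor coefficients of $p_\theta/q_\theta=(1-(2-a)w)F_\theta$ are fixed linear functions of $g(\theta)$. We use three facts.
\begin{enumerate}
\item $F_\theta$ has neither zeros nor poles in the closed unit disc. So $1/(2-a)$ is the only zero of $p_\theta/q_\theta$ there.
\item $w^2F_\theta(w)\to e^{\ii\phi}/(ab)$ as $w\to\infty$.
\item $q_\theta$ is affine in $c$, and $\partial_cq_\theta\ne0$. This follows from \eqref{eq:q}, because the sum of $a+b\cos\phi$ and $b+a\cos\phi$ is $(a+b)(1+\cos\phi)>0$.
\end{enumerate}
If $g(\theta)=g(\tilde\theta)$, then $p_\theta q_{\tilde\theta}-p_{\tilde\theta}q_\theta$ has degree at most five and vanishes to order six at the origin. So $p_\theta/q_\theta=p_{\tilde\theta}/q_{\tilde\theta}$. By (1), $a=\tilde a$ and $F_\theta=F_{\tilde\theta}$. By (2), $b=\tilde b$ and $\phi=\tilde\phi$. Then $q_\theta=q_{\tilde\theta}$, and (3) gives $c=\tilde c$.

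Next let a dot denote the derivative in a real direction $\dot\theta$, and suppose $\dot g=0$. The same degree count gives $\dot p_\theta q_\theta-p_\theta\dot q_\theta=0$, that is,
\[
\dot a\,wF_\theta+(1-(2-a)w)\dot F_\theta=0 .
\]
Evaluating at $w=1/(2-a)$ gives $\dot a=0$, and so $\dot F_\theta=0$. Differentiating the leading coefficient at infinity in (2) gives $\ii\dot\phi-\dot b/b=0$, so $\dot b=\dot\phi=0$. Hence $\dot q_\theta=0$, and $\dot c=0$ by (3).

It follows that $|\theta-\tilde\theta|\le C|g(\theta)-g(\tilde\theta)|$ on $C_{ad}$. Indeed, a sequence of pairs along which $|g(\theta)-g(\tilde\theta)|/|\theta-\tilde\theta|\to0$ has a convergent subsequence. Distinct limits contradict injectivity, and equal limits contradict injectivity of the derivative.

Finally let $X_\ell=\rho f_\ell(\theta)-\tilde\rho f_\ell(\tilde\theta)$. Then
\[
\rho f_1(\theta)\big(g_\ell(\theta)-g_\ell(\tilde\theta)\big)=X_\ell-X_1g_\ell(\tilde\theta),\qquad
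(\rho-\tilde\rho)f_1(\tilde\theta)=X_1-\rho\big(f_1(\theta)-f_1(\tilde\theta)\big).
\]
On $C_{ad}$, $g$ is bounded and $f_1$ is Lipschitz and bounded away from zero. So the first identity bounds $|\rho||\theta-\tilde\theta|$, and the second then bounds $|\rho-\tilde\rho|$. The bound on $|\tilde\rho||\theta-\tilde\theta|$ follows by symmetry.
\end{proof}

\subsection{The main stability result}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:F} hold, and let $C_{ad}\subset V$ be compact with $\bar\beta<\pi$.
\begin{enumerate}
\item[(i)] There is $C_0=C_0(\bar\kappa,c_\F)$ such that, for all $L$ and all masks satisfying \eqref{eq:nyq},
\[
d(\x,\tilde\x)\le C\norm{Q(\x)-Q(\tilde\x)}\qquad\text{for all admissible }\x,\tilde\x .
\]
The constant $C$ depends only on $TR$, $C_{ad}$ and $L$.
\item[(ii)] Let $s\in\N$ with $s\bar\beta<\pi$. There is $n_0=n_0(s\bar\kappa,s\bar\beta,c_\F)$ such that the same estimate holds whenever $L\ge n_0s$ and
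\[
K_{js+1}\cup\dots\cup K_{js+s}=K\qquad\text{for }0\le j<n_0 .
\]
Here $C$ depends only on $TR$, $C_{ad}$, $s$ and $c_\F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\bar\beta<\pi$, the principal logarithm $\log A(\theta)$ exists and is continuous on $C_{ad}$. Its eigenvalues have real parts in $[-\bar\kappa,0]$ and imaginary parts in $[-\bar\beta,\bar\beta]$. Let $M_\infty=(1-a)(\mathrm{Id}-A)^{-1}m_e$, extend $T_{x,y}$ linearly to $\C^3$, and put
\[
f(t;\theta)=T_{x,y}\big(M_\infty+e^{t\log A(\theta)}(M_0-M_\infty)\big),\qquad t\in\C .
\]
Then $f(\ell;\theta)=f_\ell(\theta)$. Let $\nu=1$ in case (i) and $\nu=s$ in case (ii), and define
\begin{equation}\label{eq:J}
J(\x)(r,z)=\rho(r)f(\nu z;\theta(r)).
\end{equation}
By the Cayley--Hamilton theorem, $X:=J(\x)-J(\tilde\x)$ belongs to $\mathcal X(7,\nu\bar\kappa,\nu\bar\beta)$. The $\ell$-th frame of $Q(\x)-Q(\tilde\x)$ is $P^{(\ell)}\F X(\cdot,\ell/\nu)$. We verify \eqref{eq:carleman} with $\Delta=\Delta(7,\max\{\nu\bar\kappa,\pi\},c_\F)$.

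In case (i), take $u_\ell=\ell$ and $R=2L$. Then $\sum_\ell u_\ell/R^2\le\frac14$ and $\frac{\bar\beta}\pi\log R\le\frac{\bar\beta}\pi\log L+\log2$. So \eqref{eq:nyq} implies \eqref{eq:carleman} if $C_0=\Delta+1$.

In case (ii), use only the frames $s<\ell\le n_0s$, with $u_\ell=\ell/s$ and $R=n_0+1$. Every $k$ is sampled at some $u_\ell\in(j-1,j]$ for each $j=2,\dots,n_0$. The function $u\mapsto1/u-u/R^2$ is positive and decreasing on $(0,R)$. Hence the sum in \eqref{eq:carleman} is at least
\[
\sum_{j=2}^{n_0}\Big(\frac1j-\frac j{R^2}\Big)\ge\log\frac R2-\frac12\ge\log R-2 .
\]
It suffices to choose $n_0$ with $(1-s\bar\beta/\pi)\log(n_0+1)\ge\Delta+2$.

In both cases Theorem \ref{thm:sampling} provides an operator $W$, which we extend by zero to the unused frames, such that
\begin{equation}\label{eq:WQ}
\big\|J(\x)-J(\tilde\x)-W\big(Q(\x)-Q(\tilde\x)\big)\big\|_\cH\le\tfrac14\norm{J(\x)-J(\tilde\x)}_\cH .
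\end{equation}
By Lemma \ref{lem:growth}, $|X(r,\ell/\nu)|\le7^6C_1\norm{X(r,\cdot)}_{L^2(I)}$ for $1\le\ell\le6$. Lemma \ref{lem:voxel} and integration over $\Omega$ now give
\begin{equation}\label{eq:dJ}
d(\x,\tilde\x)\le C\norm{J(\x)-J(\tilde\x)}_\cH .
\end{equation}
By \eqref{eq:WQ}, the norm on the right is at most $\frac43\norm W\norm{Q(\x)-Q(\tilde\x)}$.
\end{proof}

\begin{remark}\label{rem:pert}
The estimate persists under small changes of the sequence. Suppose that each $f_\ell$, $\ell\le L$, is changed by a function whose supremum and Lipschitz constant on $C_{ad}$ are at most $\varepsilon$. Then $Q(\x)-Q(\tilde\x)$ changes by at most $c_\F\sqrt{2L}\,\varepsilon\,d(\x,\tilde\x)$, which can be absorbed for small $\varepsilon$.
\end{remark}

\subsection{A globally convergent iteration for noisy data}
Let $J$, $W$ and $\nu$ be as in the preceding proof, and let $D^\delta\in[L^2(K)]^L$ be arbitrary. Starting from an admissible $\x_0$, set
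\begin{equation}\label{eq:iter}
v_n=J(\x_n)+W\big(D^\delta-Q(\x_n)\big),\qquad
\x_{n+1}(r)\in\operatorname*{argmin}_{(\rho,\theta)\in\C\times C_{ad}}\norm{v_n(r,\cdot)-\rho f(\nu\,\cdot\,;\theta)}_{L^2(I)} .
\end{equation}
The second step is the voxelwise matching of MRF. The function $f(\nu\,\cdot\,;\theta)\in L^2(I)$ is non-zero and continuous in $\theta$. Eliminating $\rho$ therefore leaves a continuous problem on the compact set $C_{ad}$. So minimizers exist and can be selected measurably, and every measurable selection is admissible. They need not be unique.

\begin{corollary}\label{cor:alg}
In either case of Theorem \ref{thm:main}, let $\x$ be admissible with $\|Q(\x)-D^\delta\|\le\delta$. For every admissible $\x_0$ and every measurable selection in \eqref{eq:iter},
\[
d(\x_n,\x)\le C\Big(2^{-n}\big(\norm{\rho_0}_{L^2}+\norm{\rho}_{L^2}\big)+\delta\Big),
\]
where $C$ has the same dependencies as in Theorem \ref{thm:main}.
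\end{corollary}

\begin{proof}
Let $e_n=\norm{J(\x_n)-J(\x)}_\cH$. Minimality gives $\norm{J(\x_{n+1})-v_n}_\cH\le\norm{J(\x)-v_n}_\cH$. With \eqref{eq:WQ} we get
\[
e_{n+1}\le2\norm{v_n-J(\x)}_\cH\le\tfrac12e_n+2\norm W\delta .
\]
Hence $e_n\le2^{-n}e_0+4\norm W\delta$. The claim follows from \eqref{eq:J} and \eqref{eq:dJ}.
\end{proof}

\section{Periodic sub-sampling and sharpness}\label{sec:cart}

\subsection{Cartesian sub-sampling}
Let $\Omega=K=(\Z/n\Z)^2$ with counting measure, let $\F v(k)=\frac1n\sum_rv(r)e^{-2\pi\ii k\cdot r/n}$, and let $s$ divide $n$. The pattern of \cite[Section 5.2]{DHP} is
\begin{equation}\label{eq:cart}
K_\ell=\{k:\ k_1\equiv\ell \bmod s\}.
\end{equation}
A cyclic relabelling of the rows only amounts to multiplying $\rho$ by a plane wave.

\begin{theorem}\label{thm:cart}
Consider the basic model with the masks \eqref{eq:cart}, and let $C_{ad}\subset(0,\infty)^2$ be compact and convex with non-empty interior. The following are equivalent.
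\begin{enumerate}
\item[(a)] For every $\theta\in C_{ad}$ we have $s\beta(\theta)\notin\{\pi,2\pi,3\pi,\dots\}$.
\item[(b)] Estimate \eqref{eq:stab} holds for all $L\ge5s-1$, with $C$ depending only on $s$, $TR$, $\alpha$ and $C_{ad}$.
\item[(c)] For some $L$ and $C$, the inequality in \eqref{eq:stab} holds for all spatially constant maps with $\rho,\tilde\rho\in[1,2]$.
\end{enumerate}
In particular, (b) holds if $s\alpha<\pi$. If $L<3s$, then $Q$ is not injective on the maps in (c).
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Let $\zeta=e^{-2\pi\ii/s}$ and $r^j=r+(jn/s,0)$. Parseval's identity gives
\begin{equation}\label{eq:alias}
\|P^{(\ell)}\F v\|^2=\frac1s\sum_{r:\;0\le r_1<n/s}\Big|\sum_{j=0}^{s-1}\zeta^{j\ell}v(r^j)\Big|^2 .
\end{equation}
Fix $r$, and put $X_\ell=\rho f_\ell(\theta)-\tilde\rho f_\ell(\tilde\theta)$ and $Y_\ell=\sum_j\zeta^{j\ell}X_\ell(r^j)$. By \eqref{eq:gen0},
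\[
\sum_{\ell\ge1}X_\ell(r^j)w^{\ell-1}=\frac{p_j(w)}{h_j(w)},\qquad h_j=(1-w)\,q^0_{\theta(r^j)}\,q^0_{\tilde\theta(r^j)},
\]
where $\deg p_j\le3$ and $\deg h_j=5$. Therefore
\begin{equation}\label{eq:sum}
\sum_{\ell\ge1}Y_\ell w^{\ell-1}=\sum_{j=0}^{s-1}\zeta^j\,\frac{p_j(\zeta^jw)}{h_j(\zeta^jw)} .
\end{equation}

We claim that the denominators in \eqref{eq:sum} are pairwise coprime. Otherwise two of the $h_j$ have reciprocal roots $\lambda\ne\lambda'$ with $\lambda^s=(\lambda')^s$. As $|\lambda|=|\lambda'|$, neither of them is $1$. So their arguments are $\pm\beta'$ and $\pm\beta''$ with $\beta',\beta''\in\beta(C_{ad})$. By (a) and connectedness, $s\beta(C_{ad})$ lies in $[0,\pi)$ or in one interval $(m\pi,(m+1)\pi)$ with $m\ge1$. If the signs agree, then $s(\beta'-\beta'')\in2\pi\Z$, which forces $\beta'=\beta''$. If they differ, then $s(\beta'+\beta'')\in2\pi\Z$, which forces $\beta'=\beta''=0$. In both cases $\lambda=\lambda'$, a contradiction.

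For fixed $h_j$, consider the linear map which sends arbitrary polynomials $p_0,\dots,p_{s-1}$ of degree at most three to the first $5s-1$ Taylor coefficients of the right-hand side of \eqref{eq:sum}. Over the common denominator, the numerator has degree at most $3+5(s-1)=5s-2$. So if these coefficients vanish, the sum vanishes identically. Its terms are proper fractions with pairwise coprime denominators, hence all $p_j$ vanish.

The linear map is thus injective. It depends continuously on the $2s$ parameter values, which range over the compact set $C_{ad}^{2s}$, so its smallest singular value has a positive lower bound. The first six Taylor coefficients of $1/h_j$ are uniformly bounded as well. With $|p_j|$ the Euclidean norm of the coefficients, we obtain
\[
\sum_{j=0}^{s-1}\sum_{\ell=1}^6|X_\ell(r^j)|^2\le C\sum_{j=0}^{s-1}|p_j|^2\le C'\sum_{\ell=1}^{5s-1}|Y_\ell|^2 .
\]
Now apply Lemma \ref{lem:voxel}, sum over $r$ and use \eqref{eq:alias}.

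(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). In the basic model $f_\ell=\ii y_\ell$, where $y_\ell$ is the second component of $M_\ell$. The Fourier transform of a constant is supported at $k=0$, and $0\in K_\ell$ exactly when $s$ divides $\ell$. Thus for constant maps
\[
\norm{Q(\x)-Q(\tilde\x)}=n\,|\Psi(\x)-\Psi(\tilde\x)|,\qquad\Psi(\rho,\theta):=\big(\rho\,y_{js}(\theta)\big)_{1\le j\le L/s},
\]
while $d(\x,\tilde\x)\ge n|\x-\tilde\x|$. So (c) gives $|\Psi'(\x)v|\ge|v|/C$ for all $v\in\R^3$ at interior points of $[1,2]\times C_{ad}$. By continuity, $\Psi'$ has rank three on the whole of this set.

Suppose that $s\beta(\theta^*)\in\{\pi,2\pi,\dots\}$ for some $\theta^*\in C_{ad}$. Near $\theta^*$, the last two components of $M_\ell$ obey a planar affine recursion with non-real eigenvalues $\sigma e^{\pm\ii\beta}$, where $\sigma=\sqrt{ab}$. Since $y_0=0$,
\[
y_\ell=y_\infty(1-\sigma^\ell\cos\ell\beta)+\eta\,\sigma^\ell\sin\ell\beta
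\]
with smooth real functions $y_\infty,\eta,\sigma,\beta$ of $\theta$. If $s$ divides $\ell$, then $\sin\ell\beta(\theta^*)=0$. The gradient with respect to $(\rho,\theta)$ at $(1,\theta^*)$ is therefore
\[
\nabla(\rho y_\ell)=(1-\sigma^\ell\cos\ell\beta)\,\nabla(\rho y_\infty)+\ell\sigma^\ell\cos\ell\beta\,\big(\eta\nabla\beta-y_\infty\nabla\log\sigma\big).
\]
All these vectors lie in the span of two vectors that do not depend on $\ell$. So $\Psi'(1,\theta^*)$ has rank at most two, a contradiction.

If $s\alpha<\pi$, then (a) holds by \eqref{eq:beta}. If $L<3s$, then $\Psi$ has at most two real components. By invariance of domain it is not injective on any non-empty open subset of $\R^3$.
\end{proof}

\begin{remark}[Sharpness of Theorem \ref{thm:main}]
Let $s\ge3$ and $\pi/s<\alpha<\pi/2$. By \eqref{eq:beta} there are $T_2^*<T_1^*$ with $\beta(T_1^*,T_2^*)=\pi/s$, and the box $C_{ad}=[T_1^*,2T_1^*]\times[T_2^*/2,T_2^*]$ has $\bar\beta=\pi/s$. For $s=2$, take $\alpha=\pi/2$ and any box. By Theorem \ref{thm:cart}, \eqref{eq:stab} fails for the masks \eqref{eq:cart} for every $L$. These masks cover $K$ in every block of $s$ frames, and they satisfy
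\[
\sum_{\ell\le L:\;k\in K_\ell}\frac1\ell\ \ge\ \frac1s\log\frac Ls=\frac{\bar\beta}\pi\log L-\frac{\log s}{s}.
\]
Hence the strict inequality in Theorem \ref{thm:main}(ii) is needed. For these feasible sets the factor $\bar\beta/\pi$ in \eqref{eq:nyq} cannot be replaced by any smaller number, whatever the value of $C_0$.
\end{remark}

\subsection{How many frames are needed}
The lower bound $3s$ is attained when the repetition time is short compared with the relaxation times. Here $\Omega$, $K$ and $\F$ are again general.

\begin{proposition}\label{prop:3s}
Consider the basic model, and assume that $\ell\alpha\notin2\pi\Z$ for $1\le\ell\le3s$. There is $\varepsilon=\varepsilon(s,\alpha,c_\F)>0$ such that, if $\bar\kappa\le\varepsilon$, then \eqref{eq:stab} holds with $L=3s$ for all masks with $K_{\ell+s}=K_\ell$ and $K_1\cup\dots\cup K_s=K$.
\end{proposition}

\begin{proof}
Let $\xi=(1-a,1-b)$, so that $|\xi|\le\sqrt2\,\varepsilon$. By \eqref{eq:gen0}, $g_\ell=f_\ell/f_1$ is a polynomial in $\xi$, and for small $\xi$
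\[
g_\ell=U_\ell-\xi_1\sum_{j=1}^{\ell-1}U_j,\qquad U_\ell=(ab)^{(\ell-1)/2}\,\frac{\sin\ell\beta}{\sin\beta}.
\]
We have $\beta=\alpha+O(|\xi|^2)$ by \eqref{eq:beta}. Summing the sines gives
\[
g_\ell\sin\alpha=\sin\ell\alpha-\frac{\xi_1+\xi_2}2(\ell-1)\sin\ell\alpha-\frac{\xi_1}2\Big((1-\cos\ell\alpha)\cot\frac\alpha2-\sin\ell\alpha\Big)+O(|\xi|^2).
\]
Thus $g_\ell=v_\ell\cdot(1,\xi_1,\xi_2)+e_\ell(\xi)$, where the polynomial $e_\ell$ vanishes to second order at $0$. The vector $v_\ell$ is the image of $(\sin\ell\alpha,\ \ell\sin\ell\alpha,\ 1-\cos\ell\alpha)$ under an invertible matrix that does not depend on $\ell$.

Let $s<\ell\le2s$, $x=\ell\alpha/2$ and $h=s\alpha/2$. The three vectors just named with indices $\ell+js$, $j=-1,0,1$, equal $2\sin(x+jh)\,z_j$, where
\[
z_j=\big(\cos(x+jh),\ (\ell+js)\cos(x+jh),\ \sin(x+jh)\big).
\]
Since $z_{-1}+z_1-2z_0\cos h=(0,-2s\sin x\sin h,0)$, the determinant of the $z_j$ is $\pm2s\sin x\sin^2h$. By hypothesis, none of $\sin h$ and $\sin(x+jh)$ vanishes. Hence $v_{\ell-s},v_\ell,v_{\ell+s}$ are linearly independent. Every $k$ is sampled at such a triple of times, so there is $c_1=c_1(s,\alpha)>0$ with
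\begin{equation}\label{eq:lin}
\sum_{\ell=1}^{3s}\|P^{(\ell)}\F(v_\ell\cdot Z)\|^2\ge c_1^2\norm{Z}^2\qquad\text{for all }Z\in[L^2(\Omega)]^3 .
\end{equation}

Take $Z=(Z_0,Z')=\rho f_1(\theta)(1,\xi)-\tilde\rho f_1(\tilde\theta)(1,\tilde\xi)$. Then $\rho f_\ell(\theta)-\tilde\rho f_\ell(\tilde\theta)=v_\ell\cdot Z+E_\ell$ with
\[
E_\ell=\rho f_1(\theta)\big(e_\ell(\xi)-e_\ell(\tilde\xi)\big)+Z_0e_\ell(\tilde\xi).
\]
Because $\rho f_1(\theta)(\xi-\tilde\xi)=Z'-Z_0\tilde\xi$, we have $|E_\ell|\le C(s,\alpha)\,\varepsilon|Z|$ for $\ell\le\max\{3s,6\}$ and $\varepsilon\le1$. For small $\varepsilon$, \eqref{eq:lin} now yields $\norm{Q(\x)-Q(\tilde\x)}\ge\frac12c_1\norm Z$. On the other hand, Lemma \ref{lem:voxel} gives $d(\x,\tilde\x)\le C\norm Z$.
\end{proof}

\begin{remark}
The sub-sampled Cartesian experiments in \cite{DHP} use $(s,\alpha)=(4,20^\circ)$ and $(8,10^\circ)$ with $L=80$. By Theorem \ref{thm:cart}, these problems are globally Lipschitz stable on every compact range of positive relaxation times, already with $19$ and $39$ frames, respectively. For $s=4$ the minimal number of frames lies between $12$ and $19$. This is consistent with \cite[Table 2]{DHP}, where the relative error in $T_1$ is about $0.17$ for $L=5$ and $L=10$, and $0.03$ for $L=20$.
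\end{remark}

\section{Concluding remarks}
For a constant flip angle, the Bloch dynamics have a temporal bandwidth. Revisiting each frequency above the corresponding Nyquist rate makes the qMRI problem globally Lipschitz stable, whatever the shape of the masks. The threshold is sharp for the class of all masks, although particular masks may be stable below it, as Theorem \ref{thm:cart} shows.

Some questions remain. Our constants rely on compactness and have not been evaluated, and the number $n_0$ obtained in Theorem \ref{thm:main} grows quickly as $s\bar\beta$ approaches $\pi$. For Cartesian masks and general repetition times, we have not determined the exact number of frames between $3s$ and $5s-1$. Finally, flip angles that vary in time are covered only to the extent of Remark \ref{rem:pert}.

\end{document}
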